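# Feasible General Regression for Option Prices: Inference on an Unknown Covariance Structure and Equivalence to the Oracle

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the time-of-trade model, each of $n$ trades reveals, without noise, one point of a moving curve of option prices. General least squares needs the covariance kernel of the moves, which Hlávka and Pešta (2006) postulate. For independent, identically distributed strikes that are independent of the prices, we learn the kernel from the same trades.

Two passes of representors estimate it at the rate $n^{-1/2}$ under a trace-class bound on the opening curve, drift and volatility. For continuous prices and equidistant trades, we prove a stable central limit theorem and obtain an asymptotically exact specification test.

Suppose further that the curve is a Wiener process with Sobolev-smooth covariance and nonvanishing variance, and that the strike density is bounded above and below. Then penalized general least squares with the estimated kernel is within $o_{\mathsf P}(n^{-1/2})$ of the best predictor that knows both the kernel and the opening curve. Smoothness above one suffices for prices, and above five for the state price density.

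*Keywords and Phrases:* state price density, covariance structure, asynchronous trades, representors, feasible general least squares, stable convergence

*JEL classification:* C12, C13, C14, C58, G13

---

Write $X_t(x)$ for the price of a European Call with strike $x$ at time $t\in[0,1]$ of a trading day, in units of the bond maturing at expiry. In terms of the state price density (SPD) $f_t$,

$$X_t(x)=\int (z-x)_+f_t(z)\,dz,\qquad f_t=X_t'' \tag{1}$$

(Breeden and Litzenberger, 1978). Put prices have the same second derivative. Transaction data show only one point of this curve at a time, and the curve moves between trades.

Yatchew and Härdle (2006) estimate a fixed curve by least squares in a Sobolev space. Härdle and Hlávka (2009) and Hlávka and Pešta (2006) let the SPD follow a random walk and estimate the closing curve $X_1$ by general least squares (GLS). Their weights assume that the increments of the SPD are uncorrelated across states. Hlávka and Pešta judge this assumption from residual plots, which also show some very large transformed residuals. Two questions remain. Can the covariance structure be tested? How much accuracy is lost if it is unknown?

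Existing methods need more than one point of the curve at a time, or many trades in each contract. The asynchronous estimators of Hayashi and Yoshida (2005) and Bibinger et al. (2014) treat finitely many assets. The limit theory for curves in Benth et al. (2024) and Schroers (2024) uses whole curves or dense grids. Covariance estimation for sparse functional data uses independent curves observed at two or more points and has nonparametric rates (Cai and Yuan, 2010; Yan and Yao, 2026). Dalderop (2015) lets the pricing function vary smoothly in time. Estimated weights are classical for finite-dimensional Kalman filters (Mehra, 1970) and for heteroscedastic regression (Robinson, 1987).

In this paper, we answer both questions for noiseless trades at independent random strikes. No two options need be seen together, and no strike need be traded twice. We obtain a root-$n$ estimator of the entire covariance kernel, its limit distribution, and a test. We then show that, for a smooth Wiener curve, ignorance of the kernel costs nothing to first order: feasible GLS is asymptotically equivalent to the exact conditional expectation. We know of no earlier limit theorem or oracle equivalence for this sampling scheme.

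Section 1 fixes the spaces. Section 2 treats the covariance structure and Section 3 feasible GLS. Section 4 applies the results to Calls and Puts. Appendix A lists the quoted theorems, and Appendix B contains all proofs.

## 1 Pseudo-Sobolev Spaces and Representors

Let $\mathcal H$ be a separable Hilbert space of measurable functions on a set $\mathcal X$ of contracts, with norm $\|\cdot\|$. We assume that it has bounded representors: $\langle\psi_x,f\rangle=f(x)$ and, after rescaling the norm, $\|\psi_x\|\le1$. Every pseudo-Sobolev space of rank at least one on a cube qualifies (Yatchew and Bos, 1997).

Let $\rho$ be the distribution of the traded contracts and $\|\cdot\|_\rho$ the norm of $L_2(\rho)$. The curves lie in a space $\mathcal V\subset\mathcal H$. Errors are measured in a space $\mathcal G$ with norm $|\cdot|$. We use two settings.

**Definition 1.1** (Setting P). The space $\mathcal H$ and the distribution $\rho$ are arbitrary, $\mathcal V=\mathcal H$ and $\mathcal G=L_2(\rho)$.

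**Definition 1.2** (Setting S). The set $\mathcal X$ is $[0,1]$, or two copies of it for Calls and Puts, and $\rho$ has a density bounded away from zero and infinity. Fix real numbers

$$r\ge0,\qquad m>2r+1,\qquad m/2+r<\nu<m-1/2 .$$

Let $K=\sum_j\mu_j\varphi_j\otimes\varphi_j$ be the spectral decomposition in $L_2$ of the representor kernel of the Sobolev space $H^m$. For $0\le s\le m$, equip $H^s$ with the norm $\|f\|_s^2=\sum_j\mu_j^{-s/m}(\int f\varphi_j)^2$. Put $\mathcal G=H^r$, $\mathcal V=H^\nu$ and $\mathcal H=H^{m/2}$. The representors are $\psi_x=\kappa\sum_j\mu_j^{1/2}\varphi_j(x)\varphi_j$, where $\kappa$ is the rescaling constant.

Setting P concerns prices. Setting S with $r=2$ concerns the SPD.

We also write $|\cdot|$ for the norm of $\mathcal G\otimes\mathcal G$. We put $u\odot v=(u\otimes v+v\otimes u)/2$ and write $\preceq$ for the order of nonnegative definite kernels or operators.

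## 2 Covariance Structure

**Definition 2.1** (Time-of-Trade Model). We observe $t_i$, $x_i$ and

$$Y_i=X_{t_i}(x_i),\qquad i=1,\dots,n, \tag{2}$$

under these assumptions:

i) The $x_i$ are independent with distribution $\rho$. The times $0=t_0\le\dots\le t_{n+1}=1$ have gaps $\delta_i=t_i-t_{i-1}$ with $\mathsf E\delta_i^2\le c_0^2/n^2$. The strikes, the times and the $\sigma$-field $\mathcal F$ carrying $X$ and its filtration $(\mathcal F_t)$ are mutually independent.

ii) $X_t=X_0+\int_0^t\pi_s\,ds+N_t$ in $\mathcal V$, where $\pi$ is predictable and $N$ is a square integrable càdlàg martingale with $N_0=0$.

iii) There is a deterministic operator $S$ on $\mathcal V$ with $\sigma^2:=\operatorname{tr}S<\infty$ such that

$$\mathsf E X_0^{\otimes2}\preceq S,\qquad \pi_t^{\otimes2}\preceq S,\qquad \mathsf E[(N_t-N_s)^{\otimes2}\mid\mathcal F_s]\preceq(t-s)S .$$

Stochastic volatility, leverage and jumps are allowed. The target is the quadratic covariation $[X]_t$, the limit in probability of sums of tensor squares of increments. For a window of trades $\mathcal I=(a,b]$, put $[X]_{\mathcal I}=[X]_{t_b}-[X]_{t_a}$.

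### 2.1 Construction of the estimator

**Definition 2.2** (Forward and Backward Curves). Starting from $F_0=0$ and $B_n=0$, let

$$F_i=F_{i-1}+\{Y_i-F_{i-1}(x_i)\}\psi_{x_i},\qquad B_{i-1}=B_i+\{Y_i-B_i(x_i)\}\psi_{x_i}. \tag{3}$$

The covariance estimator is

$$\widehat\Sigma_{\mathcal I}=\sum_{l\in\mathcal I}(2B_l-F_l-F_{l-1})\odot(F_l-F_{l-1}). \tag{4}$$

We write $\widehat\Sigma_n$ when $\mathcal I=(\lceil\sqrt n\rceil,n]$.

*Remark 2.1.* The recursions (3) are those of Kaczmarz (1937). They use neither $\rho$ nor a bandwidth. If $\mathcal X$ is finite and $\psi_x$ is the indicator of $x$, then $F$ is the previous tick and $B$ the next tick. Up to end terms, (4) is then the estimator of Hayashi and Yoshida (2005) off the diagonal and that of Zhou (1996) on it.

**Theorem 2.1** (Root-$n$ Bound). *Assume Definition 2.1 in Setting P or S. For $0\le a<b\le n$,*

$$\mathsf E\big|\widehat\Sigma_{(a,b]}-[X]_{(a,b]}\big|\le C\sigma^2\Big(\frac1{\sqrt n}+\frac1{a+1}\Big).$$

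*In particular, $\mathsf E|\widehat\Sigma_n-[X]_1|\le C\sigma^2n^{-1/2}$. In Setting P, the constant $C$ depends only on $c_0$.*

This is the rate for the variance of a single Brownian motion observed $n$ times.

### 2.2 Asymptotic distribution

Let $A_if=f(x_i)\psi_{x_i}$ and $Q_i=\mathbf I-A_i$. For $h\ge1$, define

$$G_h(u,v)=u\odot Q_h\cdots Q_1v+\sum_{l=1}^h(Q_{l+1}\cdots Q_hu)\odot(A_lQ_{l-1}\cdots Q_1v).$$

For a covariance $c=\sum_ku_k\otimes u_k$ and a direction $\theta\in\mathcal G\otimes\mathcal G$, put

$$\mathfrak V_\theta(c)=2\sum_{k,k'}(\theta,u_k\odot u_{k'})^2+4\sum_{h\ge1}\sum_{k,k'}\mathsf E\big(\theta,G_h(u_k,u_{k'})\big)^2. \tag{5}$$

**Theorem 2.2** (Central Limit Theorem). *Assume Definition 2.1 in Setting P or S, with a fixed process $X$ and $t_i=i/(n+1)$. Let $N_t=\int_0^t\varsigma_s\,dW_s$ for a cylindrical Wiener process $W$, and put $c_t=\varsigma_t\varsigma_t^*$. Let $\mathcal I_n=(a_n,b_n]$ satisfy*

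$$a_n/n\to s,\qquad b_n/n\to s',\qquad a_n/\sqrt n\to\infty,\qquad n-b_n\to\infty .$$

*Then $\sqrt n(\widehat\Sigma_{\mathcal I_n}-[X]_{\mathcal I_n})$ converges $\mathcal F$-stably in $\mathcal G\otimes\mathcal G$. Given $\mathcal F$, the limit is centered Gaussian with variance $\int_s^{s'}\mathfrak V_\theta(c_t)\,dt$ in direction $\theta$. For finitely many disjoint windows, the convergence is joint and the limits are conditionally independent.*

The first term of (5) is the variance of the realized covariation of completely observed curves. The second is what (4) adds by using one point at a time.

## 3 General Least Squares

We now estimate the closing curve $X_1$.

**Definition 3.1** (Random Walk Model). In Setting S, let $t_i=i/(n+1)$ and $X_t=X_0+W_t$. Here $W$ is a Wiener process with unknown covariance kernel $\Sigma$. The opening curve $X_0$, the process $W$ and the i.i.d. strikes are independent. For some unknown constant $C$,

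$$\Sigma\preceq CK,\qquad \mathsf EX_0^{\otimes2}\preceq CK,\qquad \Sigma(x,x)>0\ \text{ for all }x .$$

Any fixed $X_0\in H^m$ is allowed, and $\Sigma$ may have finite or infinite rank. The benchmark is the *oracle*

$$X^*=\mathsf E\big[X_1\mid X_0,(x_i,Y_i)_{i\le n}\big].$$

It uses the true kernel and the entire opening curve. No estimator has a smaller mean squared error.

**Definition 3.2** (Feasible General Least Squares). Put $\chi=1/\log n$, $\Delta=n^{-1/4}$ and $J=\lceil n^{1/(16m)}\rceil$. Let $\hat s_{jk}$ be the $L_2$ coefficients of $\widehat\Sigma_n$ in the basis $\varphi_j\otimes\varphi_k$. Draw one independent uniform variable $\upsilon$ on $[0,1]$ and round the coefficients to $s^\circ_{jk}=\Delta\lfloor\hat s_{jk}/\Delta+\upsilon\rfloor$. Define

$$\widetilde\Sigma=(1+\chi)\sum_{j,k\le J}\big(s^\circ_{jk}+J\Delta 1_{j=k}\big)\varphi_j\otimes\varphi_k+\chi^{-2}\sum_{j>J}\mu_j\varphi_j\otimes\varphi_j \tag{6}$$

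and $\Omega_{ij}=\{1-\max(t_i,t_j)\}\widetilde\Sigma(x_i,x_j)$. With $\mathbb Y=(Y_i)$ and $\mathbf g=(g(x_i))$, the estimator is

$$\widehat X=\arg\min_{g\in H^m}\ (\mathbb Y-\mathbf g)^\top\Omega^{-1}(\mathbb Y-\mathbf g)+\chi\|g\|_m^2 . \tag{7}$$

If $\Omega$ is not positive definite, put $\widehat X=0$.

Problem (7) is the penalized GLS of Hlávka and Pešta (2006), with a factor $n$ absorbed in $\chi$. Its solution is $\sum_i\hat c_iK(\cdot,x_i)$, where $\hat{\mathbf c}=(\Psi+\chi\Omega)^{-1}\mathbb Y$ and $\Psi=(K(x_i,x_j))$. The rounding lets both steps use the same trades. It is Le Cam's discretization device, with a random offset as in Impagliazzo et al. (2022).

**Theorem 3.1** (Equivalence to the Oracle). *Under Definition 3.1, $n\,\mathsf E|X^*-X_1|^2$ converges to a constant $V\in(0,\infty)$, and*

$$\sqrt n\,\big|\widehat X-X^*\big|\xrightarrow{\ \mathsf P\ }0 .$$

*The norm is that of $H^r$. Thus the equivalence holds for prices if $m>1$, and for the SPD in $L_2$ if $m>5$.*

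The theorem needs more than consistency of $\widetilde\Sigma$. The oracle interpolates noiseless data over an ever longer past, so its risk could react discontinuously to a small change of $\Sigma$. Lemma B.4 is the step that excludes this.

## 4 Application to Option Prices

Let $\mathcal X$ consist of the Calls and Puts with rescaled strikes in $[0,1]$, and let $p_x(z)$ be the payoff of contract $x$. The continuous version of the structure of Härdle and Hlávka (2009) is a multiple of

$$\Sigma_0(x,y)=\int p_x(z)p_y(z)\,dz, \tag{8}$$

where $z$ runs over a bounded interval containing $[0,1]$ in its interior.

The payoffs have bounded $H^1$ norm in the strike, so $\Sigma_0$ has finite trace on $H^1$. Setting P therefore applies with the representors of rank one. For $h\in L_2$, the curve $x\mapsto\int p_x(z)h(z)\,dz$ has second derivative $h$. Hence $\Sigma_0\preceq CK$ for $m=2$. Also $\Sigma_0(x,x)>0$. So (8) is one of the kernels covered by Theorem 3.1 with $r=0$ and $m=2$.

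To test (8), or any other given kernel $\Sigma_0$, consider

$$H_0:\quad c_t=\lambda_t\Sigma_0\ \text{ for an unknown positive process }\lambda .$$

Fix $q\ge2$. Split $(\lceil n^{2/3}\rceil,\,n-\lceil n^{2/3}\rceil]$ into consecutive windows $\mathcal I_1,\dots,\mathcal I_q$ whose lengths differ by at most one. Let $\Theta_j$ be the component of $\widehat\Sigma_{\mathcal I_j}$ orthogonal to $\Sigma_0$. Following the sign-change principle of Canay et al. (2017), put

$$\hat p=2^{-q}\,\#\Big\{\zeta\in\{-1,1\}^q:\ \Big|\sum_j\zeta_j\Theta_j\Big|\ge\Big|\sum_j\Theta_j\Big|\Big\}.$$

**Corollary 4.1** (Test of the Covariance Structure). *Let $t_i=i/(n+1)$ and let $\Sigma_0$ have rank at least two in $\mathcal G$.*

*i) If $X$ is as in Theorem 2.2 and $H_0$ holds, then $\hat p$ is asymptotically uniform on $\{j2^{1-q}:1\le j\le2^{q-1}\}$.*

*ii) Consider a sequence of such processes with deterministic $c_t\equiv\Sigma_{(n)}$, bounded $\sigma$, and $\sqrt n\inf_{\lambda\in\mathbb R}|\Sigma_{(n)}-\lambda\Sigma_0|\to\infty$. Then $\mathsf P(\hat p=2^{1-q})\to1$.*

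*Remark 4.1 (Constraints).* Monotonicity, convexity and equality of the Call and Put densities define a closed convex subset of $\mathcal G$. Projection onto it does not increase distances. Theorem 3.1 therefore remains true after both $\widehat X$ and $X^*$ are projected.

## 5 Conclusion

In the time-of-trade model, the covariance structure can be estimated at the parametric rate and tested from one day of trades. For a smooth Wiener curve, GLS based on this estimate is first-order equivalent to the oracle.

All results assume noiseless prices and exogenous i.i.d. strikes. The limit theorems also assume equidistant trades. We do not claim that the variance (5) is minimal, and we have not studied finite-sample behavior.

## A Used theorems

**Theorem A.1** (Sobolev Scale; Lions and Magenes, 1972, Chapter 1; Edmunds and Triebel, 1996). *On a bounded interval, $H^s$ embeds in the bounded continuous functions for $s>1/2$, and $\mu_j\asymp j^{-2m}$. Let $\Lambda$ be positive and self-adjoint for an equivalent Hilbert norm on $L_2$, and let it map $L_2$ isomorphically onto $H^m$. Then $\|\Lambda^{-s/m}f\|_{L_2}$ is an equivalent norm on $H^s$ for $0\le s\le m$.*

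**Theorem A.2** (Stable Convergence; Jacod and Shiryaev, 2003, Theorem IX.7.3). *Let $N^n$ be continuous square integrable martingales on one stochastic basis, starting at zero. Suppose that, for every $t$ and in probability, $\langle N^n\rangle_t\to V_t$ for a continuous process $V$, and $\langle N^n,N'\rangle_t\to0$ for every bounded martingale $N'$. Then $N^n$ converges stably to a process that is conditionally a centered Gaussian martingale with variance $V$.*

## B Proofs

Put $\Gamma=\mathsf EA_i$, $R=\mathbf I-\Gamma$ and $Z_i=A_i-\Gamma$. Then $Q_i=R-Z_i$ and $\langle\Gamma f,f\rangle=\|f\|_\rho^2$. Since $0\preceq A_i\preceq\mathbf I$, we have $\mathsf EZ_i^2\preceq\Gamma R$. For any continuous Hilbert seminorm $|\cdot|_\circ$ on $\mathcal H$ and any $w$ independent of $x_i$,

$$\mathsf E|Z_iw|_\circ^2\le\mathsf E|A_iw|_\circ^2\le\sup_x|\psi_x|_\circ^2\ \mathsf E\|w\|_\rho^2. \tag{9}$$

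In Setting S, $\Gamma$ is multiplication by the density of $\rho$ followed by the operator $\kappa K^{1/2}$. It is self-adjoint on $L_2(\rho)$ and maps this space isomorphically onto $H^m$. By Theorem A.1, $\|f\|_s\asymp\|\Gamma^{-s/m}f\|_\rho$, and so

$$\|R^lu\|_s^2\le C(l+1)^{-2(\nu-s)/m}\|u\|_\nu^2,\qquad 0\le s\le\nu. \tag{10}$$

Moreover, $\|\psi_x\|_\nu$ is $\kappa$ times the norm of evaluation at $x$ on $H^{m-\nu}$, which is bounded in $x$. Put $\eta=2(\nu-r)/m-1\in(0,1)$.

In Lemmas B.1 and B.2 we may give $H^r$ the equivalent norm $\|\Gamma^{-r/m}\cdot\|_\rho$. Then, in both settings, the eigenvectors of $\Gamma$ are orthogonal in $\mathcal G$, and

$$\sup_x\|\psi_x\|_{\mathcal V}\le C,\qquad(\Gamma R^kv,v)_{\mathcal G}\le C(k+1)^{-2}\|v\|^2_{\mathcal V}. \tag{11}$$

For a nonnegative sequence, let $\|y\|_*=\sum_{l\ge0}y_l+\sup_l(l+1)y_l$. This norm is submultiplicative under convolution, and a shift by one place at most doubles it.

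### Products of the random operators

Expand $P_l=Q_l\cdots Q_1$ in powers of the $Z_i$, as in Aguech et al. (2000). Let $P_l^{(d)}$ collect the terms with exactly $d$ such factors. Terms with different sets of $Z$-indices are orthogonal, because the $Z_i$ are independent and centered. Define

$$e_l^{(d)}(u)=\mathsf E\|P_l^{(d)}u\|_\rho^2,\qquad\alpha_l^{(d)}(u)=\mathsf E|P_l^{(d)}u|^2 .$$

Their sums over $d$ are $e_l(u)=\mathsf E\|P_lu\|_\rho^2$ and $\alpha_l(u)=\mathsf E|P_lu|^2$. The bound $e_l=O(1/l)$ is the last-iterate theorem of Dereziński and Dong (2026). We need a version that decays in $d$.

**Lemma B.1** (One Product). *We have*

$$\|e^{(d)}(u)\|_*\le C(2/3)^d\|u\|^2,\qquad\|\alpha^{(d)}(u)\|_*\le C(2/3)^d\|u\|_{\mathcal V}^2 .$$

*In Setting S, also $\alpha_l(u)\le C(l+1)^{-1-\eta}\|u\|^2_{\mathcal V}$.*

*Proof.* Write $e_l^{(d)}(u)=\langle\mathcal A_l^{(d)}u,u\rangle$. Sorting the terms by their first factor $Z$ gives $\mathcal A_l^{(0)}=\Gamma R^{2l}$ and

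$$\mathcal A_l^{(d)}=\sum_{j=0}^{l-1}R^{l-1-j}\,\mathcal C_j\,R^{l-1-j},\qquad\mathcal C_j=\mathsf E\big[Z_1\mathcal A_j^{(d-1)}Z_1\big]. \tag{12}$$

We have $\sum_l\Gamma R^{2l}\preceq\mathbf I$ and $\sum_l\Gamma R^{2l+1}\preceq\mathbf I/2$. Induction on $d$ yields $\sum_j\mathcal C_j\preceq2^{1-d}\Gamma R$ and $\sum_l\mathcal A_l^{(d)}\preceq2^{-d}\mathbf I$.

Let $\omega_d=\sup_l(l+1)\|\mathcal A_l^{(d)}\|$, so that $\omega_0\le1$. For $j+1\ge\frac34(l+1)$, we have $\mathcal C_j\preceq\frac43\omega_{d-1}(l+1)^{-1}\Gamma R$. These indices contribute at most $\frac23\omega_{d-1}/(l+1)$ to the norm of (12).

For the other indices, $l-j>(l+1)/4$. Since $\mathcal C_j$ vanishes on $\ker\Gamma$,

$$\mathcal C_j^{1/2}R^{l-1-j}u=\sum_{k\ge l-1-j}\mathcal C_j^{1/2}\Gamma R^ku .$$

Minkowski's inequality, with $j$ running over these other indices, gives

$$\Big(\sum_j\|\mathcal C_j^{1/2}R^{l-1-j}u\|^2\Big)^{1/2}\le2^{(1-d)/2}\sum_{k+1>(l+1)/4}\|\Gamma^{3/2}R^ku\|\le\frac{C2^{-d/2}\|u\|}{\sqrt{l+1}} .$$

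Hence $\omega_d\le\frac23\omega_{d-1}+C2^{-d}$. This proves the first bound, which is also the second in Setting P.

In Setting S, sort by the last factor $Z$ and use (9). For $d\ge1$,

$$\alpha_l^{(d)}(u)\le\sum_{p=1}^l\sup_x|R^{l-p}\psi_x|^2\,e^{(d-1)}_{p-1}(u)\le C\sum_{p=1}^l(l-p+1)^{-1-\eta}e_{p-1}^{(d-1)}(u). \tag{13}$$

Together with (10) for $d=0$, this gives the second bound.

The same computation in the norm of $\mathcal H$, summed over $d$, gives

$$\mathsf E\|P_lu\|^2\le C(l+1)^{-\eta}\|u\|_{\mathcal V}^2+C\sum_{p=1}^l(l-p+1)^{-\eta}e_{p-1}(u)\le C(l+1)^{-\eta}\|u\|_{\mathcal V}^2 .$$

Conditioning on the first $\lfloor l/2\rfloor$ factors, we obtain

$$e_l(u)\le C(l+1)^{-1}\mathsf E\|P_{\lfloor l/2\rfloor}u\|^2\le C(l+1)^{-1-\eta}\|u\|^2_{\mathcal V}.$$

Insert this in (13), summed over $d$, to get the last claim. □

The forward and backward curves use the same strikes. The next lemma controls this dependence.

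**Lemma B.2** (Two Products). *There are sequences $\bar\alpha(u)$ and $\bar\beta(v)$ with $\|\bar\alpha(u)\|_*\le C\|u\|_{\mathcal V}^2$ and $\|\bar\beta(v)\|_*\le C\|v\|_{\mathcal V}^2$ such that, for all $h$ and all $\mathcal I\subset\{1,\dots,h\}$,*

$$\mathsf E\Big|\sum_{l\in\mathcal I}(Q_{l+1}\cdots Q_hu)\otimes(A_lP_{l-1}v)\Big|^2\le\sum_{l\in\mathcal I}\bar\alpha_{h-l}(u)\,\bar\beta_{l-1}(v).$$

*Proof.* Expand $w\in\mathcal H$ in eigenvectors of $\Gamma$. Since $\sum_k\gamma(1-\gamma)^k\le1$ for $\gamma\in[0,1]$, the Cauchy–Schwarz inequality gives, for any $y_k\in\mathcal G$,

$$\Big|\sum_{k\ge0}y_k\otimes\Gamma R^kw\Big|^2\le\sum_{k\ge0}|y_k|^2(\Gamma R^kw,w)_{\mathcal G}. \tag{14}$$

Fix degrees $d$ and $d'$. Let $u_l$ be the part of degree $d$ of $Q_{l+1}\cdots Q_hu$ for $l\in\mathcal I$, and zero otherwise. Let $z_l$ be the part of degree $d'$ of $A_lP_{l-1}v$. We claim that

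$$\mathsf E\Big|\sum_lu_l\otimes z_l\Big|^2\le\sum_{l\in\mathcal I}\alpha^{(d)}_{h-l}(u)\beta^{(d')}_{l-1}(v),\qquad\|\beta^{(d')}(v)\|_*\le C(2/3)^{d'}\|v\|_{\mathcal V}^2. \tag{15}$$

For $d'=0$, we have $z_l=\Gamma R^{l-1}v$, and (15) follows from (14) and (11).

For $d'\ge1$, put $\xi_p=Z_pP_{p-1}^{(d'-1)}v$. Then $z_l=\xi_l-\sum_{p<l}\Gamma R^{l-1-p}\xi_p$, so

$$\sum_lu_l\otimes z_l=\sum_p\Big(u_p\otimes\xi_p-\sum_{l>p}u_l\otimes\Gamma R^{l-1-p}\xi_p\Big).$$

In every monomial of the $p$-th bracket, the $Z$-indices are distinct and the $d'$-th smallest equals $p$. The brackets are therefore orthogonal. Moreover, $u_l$ is independent of $\xi_p$ for $l\ge p$. Apply (14) within each bracket, and then (9) and (11). This gives the first part of (15) with

$$\beta_{l-1}^{(d')}(v)=C\sum_{p\le l}(l-p+1)^{-2}e_{p-1}^{(d'-1)}(v).$$

Lemma B.1 gives the second part.

Finally, sum over $(d,d')$ by the Cauchy–Schwarz inequality with weights $(5/4)^{d+d'}$. The lemma follows with $\bar\alpha=5\sum_d(5/4)^d\alpha^{(d)}$ and $\bar\beta=5\sum_d(5/4)^d\beta^{(d)}$. □

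### The covariance estimator

Put $D_0=X_0$, $\delta_0=1$, and $D_i=X_{t_i}-X_{t_{i-1}}$ for $i\ge1$. Write $S=\sum_ks_k\otimes s_k$ and $\alpha_l(S)=\sum_k\alpha_l(s_k)$, and likewise for $\bar\alpha$ and $\bar\beta$.

**Lemma B.3** (Sums of Increments). *Fix the times. For deterministic bounded linear maps $T_j$ and bilinear maps $T_{ij}$ from $\mathcal V$ to a Hilbert space,*

$$\mathsf E\Big|\sum_{j\ge0}T_jD_j\Big|^2\le9\sum_{j,k}\delta_j|T_js_k|^2,\qquad\mathsf E\Big|\sum_{0\le j<i}T_{ij}(D_i,D_j)\Big|^2\le81\sum_{j<i}\delta_i\delta_j\sum_{k,k'}|T_{ij}(s_k,s_{k'})|^2 .$$

*Proof.* Split the first sum into its initial, drift and martingale parts. Each has second moment at most $\sum_{j,k}\delta_j\mathsf E|T_js_k|^2$, by assumption iii), the Cauchy–Schwarz inequality on $[0,1]$, and orthogonality. This remains true when $T_j$ is $\mathcal F_{t_{j-1}}$-measurable for $j\ge1$. Applying it twice gives the second bound. □

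We use this lemma conditionally on the strikes and times. On taking expectations, $\mathsf E\delta_i\le c_0/n$ and $\mathsf E\delta_i\delta_j\le c_0^2/n^2$ for $i,j\ge1$.

*Proof of Theorem 2.1.* Let $\varepsilon_l=X_{t_l}-F_l$ and $\varepsilon_l'=B_l-X_{t_l}$. From (3), $F_l-F_{l-1}=A_l(\varepsilon_{l-1}+D_l)$ and

$$\varepsilon_l=P_lD_0+\sum_{j=1}^lQ_l\cdots Q_jD_j,\qquad\varepsilon_l'=\sum_{i=l+1}^nQ_{l+1}\cdots Q_{i-1}D_i-Q_{l+1}\cdots Q_nX_{t_n}. \tag{16}$$

The $l$-th summand of (4) equals $2\varepsilon_l'\odot(F_l-F_{l-1})+(\varepsilon_{l-1}+D_l)^{\otimes2}-\varepsilon_l^{\otimes2}$. For $j\ge1$, define

$$M_{j,i}(u,v)=\sum_{l\in\mathcal I,\ j\le l<i}(Q_{l+1}\cdots Q_{i-1}u)\otimes(A_lQ_{l-1}\cdots Q_jv),$$

and let $M_{0,i}=M_{1,i}$. Summing over $l$ gives

$$\widehat\Sigma_{\mathcal I}-[X]_{\mathcal I}=U_0+2\operatorname{sym}\{U_1+U_2-U_3(X_{t_n})\}+\varepsilon_a^{\otimes2}-\varepsilon_b^{\otimes2}, \tag{17}$$

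where

$$U_0=\sum_{l\in\mathcal I}D_l^{\otimes2}-[X]_{\mathcal I},\qquad U_1=\sum_{l\in\mathcal I}D_l\otimes\varepsilon_{l-1},$$

$$U_2=\sum_{0\le j<i\le n}M_{j,i}(D_i,D_j),\qquad U_3(u)=\sum_{j=0}^nM_{j,n+1}(u,D_j).$$

By Lemma B.2, for $j\ge1$,

$$\mathsf E|M_{j,i}(u,v)|^2\le\sum_{l\in\mathcal I,\ j\le l<i}\bar\alpha_{i-1-l}(u)\bar\beta_{l-j}(v)\le\{\bar\alpha(u)*\bar\beta(v)\}_{i-1-j}. \tag{18}$$

The last sequence has $\|\cdot\|_*$-norm at most $C\|u\|^2_{\mathcal V}\|v\|^2_{\mathcal V}$.

Lemmas B.1 and B.3 give $\mathsf E|\varepsilon_l|^2\le C\{\alpha_l(S)+\sigma^2/n\}\le C\sigma^2/(l+1)$. This bounds the last two terms of (17). The same lemmas and (18) give

$$\mathsf E|U_1|^2+\mathsf E|U_2|^2\le\frac Cn\sum_{h\ge0}\Big[\sigma^2\alpha_h(S)+\{\bar\alpha(S)*\bar\beta(S)\}_h\Big]\le\frac{C\sigma^4}n. \tag{19}$$

For $U_0$, refine the partition. The two sums of tensor squares differ by products of distinct increments lying in the same gap. Lemma B.3 and Fatou's lemma give $\mathsf E|U_0|^2\le C\sigma^4\sum_{l\ge1}\mathsf E\delta_l^2\le C\sigma^4/n$.

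For the remaining term, we show that every orthogonal projection $\Pi$ of $\mathcal V$ satisfies

$$\mathsf E|U_3(\Pi X_{t_n})|\le C\sigma(\operatorname{tr}\Pi S\Pi)^{1/2}n^{-1/2}. \tag{20}$$

Substitute $X_{t_n}=\sum_{i=0}^nD_i$. For the terms $M_{j,n+1}(\Pi D_i,D_j)$ with $i\ne j$, apply Lemma B.3 separately to $i<j$ and $i>j$. We have $\sum_{i\ge0}\delta_i\le2$. The bound (18) is summable over $j\ge1$ and is $O(1/n)$ for $j=0$. So these terms have second moment at most $C\sigma^2\operatorname{tr}(\Pi S\Pi)/n$. For $i=j$, condition on $D_j$. By (18),

$$\sum_{j=0}^n\mathsf E|M_{j,n+1}(\Pi D_j,D_j)|\le C\sum_{j=0}^n\frac{\mathsf E\,\|\Pi D_j\|_{\mathcal V}\|D_j\|_{\mathcal V}}{\sqrt{n+1-j}}\le\frac{C\sigma(\operatorname{tr}\Pi S\Pi)^{1/2}}{\sqrt n}.$$

This proves (20), and $\Pi=\mathbf I$ completes the first claim. For $\widehat\Sigma_n$, the omitted time has expected length $O(n^{-1/2})$. Its covariation therefore has expected norm at most $C\sigma^2n^{-1/2}$. □

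*Proof of Theorem 2.2.* The proof has three steps.

*i) Reduction to finitely many lags.* The last two terms of (17) are $O_{\mathsf P}(1/a_n)=o_{\mathsf P}(n^{-1/2})$. The terms of $U_1$ and $U_2$ containing $D_0$ have second moment at most

$$\frac Cn\sum_{l\ge a_n}\{\alpha_l(S)+\bar\beta_l(S)\}=o(1/n).$$

For fixed $u\in\mathcal V$, (18) gives

$$\mathsf E|U_3(u)|^2\le C\sum_{l\in\mathcal I_n}\bar\alpha_{n-l}(u)\{\bar\beta_{l-1}(S)+1/n\}=o(1/n).$$

Indeed, on each side of $l=n/2$, one factor is $O(1/n)$ and the other sums to a tail of a convergent series. Hence any finite-dimensional part of $X_{t_n}$ contributes $o_{\mathsf P}(n^{-1/2})$. The rest is controlled by (20), so $U_3(X_{t_n})=o_{\mathsf P}(n^{-1/2})$.

Fix $L$. As in (19), the products of increments more than $L$ steps apart have second moment at most $\tau_L/n$, where $\tau_L\to0$. Of the remaining products, $O(L^2)$ are affected by the ends of the window, and each is $O_{\mathsf P}(1/n)$. By Itô's formula for $U_0$, what is left of the normalized error is

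$$2\sqrt n\sum_{i\in\mathcal I_n}\Big\{\int_{t_{i-1}}^{t_i}(X_t-X_{t_{i-1}})\odot dX_t+\sum_{h=1}^LG_{i,h}(D_i,D_{i-h})\Big\}. \tag{21}$$

Here $G_{i,h}$ is $G_h$ computed from $x_{i-h},\dots,x_{i-1}$.

*ii) Limits in one direction.* Add the whole sequence of strikes to $\mathcal F_0$. The inner product of (21) with $\theta$ is $\int\langle\gamma_t^n,dX_t\rangle_{\mathcal V}$ over the window, where

$$\gamma^n_t=\sqrt n\Big\{T_0(X_t-X_{t_{i-1}})+\sum_{h=1}^LT_{i,h}D_{i-h}\Big\},\qquad t\in(t_{i-1},t_i],\ i>L,$$

and $\gamma^n_t=0$ for $t\le t_L$. The operators are defined by $\langle T_0v,u\rangle_{\mathcal V}=2(\theta,u\odot v)$ and $\langle T_{i,h}v,u\rangle_{\mathcal V}=2(\theta,G_{i,h}(u,v))$. They are bounded, stationary in $i$ and $L$-dependent. Since $c_t\preceq S$, the Burkholder–Davis–Gundy inequality bounds $\gamma^n$ in $L_4(dt\otimes\mathsf P)$.

We claim that, in probability and for each $t$,

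$$\int_0^t\gamma_s^n\,ds\to0,\qquad\int_0^t(\gamma_s^n)^{\otimes2}ds\to\int_0^t\Lambda(c_s)\,ds, \tag{22}$$

where $\Lambda(c)=\frac12T_0cT_0^*+\sum_{h\le L}\mathsf E\,T_{i,h}cT_{i,h}^*$ and the second limit is in Hilbert–Schmidt norm.

Removing the drift from $\gamma^n$ changes both integrals by $O_{\mathsf P}(n^{-1/2})$. The first integral then consists of finitely many sums of martingale differences of size $O(1/n)$ in $L_2$, so it tends to zero. In the second, the same holds for products of distinct increments and for tensor squares minus their brackets. Up to $o_{\mathsf P}(1)$, there remains $\int_0^t\Lambda_s^n(c_s)\,ds$, where

$$\Lambda_s^n(c)=n(t_j-s)T_0cT_0^*+\sum_{h\le L}T_{j+h,h}\,c\,T_{j+h,h}^*,\qquad s\in(t_{j-1},t_j].$$

These maps are uniformly bounded and independent of $\mathcal F$. For a constant $c$, the integral tends to $t\Lambda(c)$ by the law of large numbers. Approximating $s\mapsto c_s$ by step functions proves (22).

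By a further approximation with step processes, (22) implies

$$\int_0^t\langle\gamma_s^n,y_s\rangle_{\mathcal V}\,ds\to0\quad\text{for every }y\in L_2(dt\otimes\mathsf P;\mathcal V),$$

$$\int_0^t\langle c_s\gamma_s^n,\gamma_s^n\rangle_{\mathcal V}\,ds\to\int_0^t\operatorname{tr}\{c_s\Lambda(c_s)\}\,ds .$$

The choice $y=\pi$ removes the drift from the integrator. For a bounded martingale $N'$, the choice $y=d\langle N,N'\rangle/dt$ shows that the bracket with $N'$ vanishes. Theorem A.2 now applies. The variance density $\operatorname{tr}\{c\Lambda(c)\}$ is (5) with $h\le L$. Letting $\theta$ depend on the window gives joint convergence and conditional independence.

*iii) Tightness.* Let $\Pi$ be an orthogonal projection of $\mathcal G\otimes\mathcal G$. By Lemma B.3, used as for $U_0$ and $U_2$, the image of (21) under $\Pi$ has second moment at most

$$C\sum_{k,k'}\Big\{|\Pi(s_k\odot s_{k'})|^2+\sum_{h\le L}\mathsf E|\Pi G_h(s_k,s_{k'})|^2\Big\}.$$

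This bound does not depend on $n$ and tends to zero as $\Pi\downarrow0$. So (21) converges stably in $\mathcal G\otimes\mathcal G$. The terms of (5) with $h>L$ form a covariance whose trace is bounded by a constant times a tail of the series in (19). Letting $L\to\infty$ completes the proof. □

### Feasible general least squares

We work under Definition 3.1. Then Definition 2.1 holds with $S=CK$, since $K$ has trace $\sum_j\mu_j^{1-\nu/m}<\infty$ on $\mathcal V$. We identify kernels with covariance operators on $\mathcal H$. If $U$ has covariance $K$, then $\mathsf E\langle U,g\rangle^2=\kappa^{-2}\|g\|_0^2$. Hence

$$\Sigma\preceq C\Gamma. \tag{23}$$

Also, $\Sigma(x,x)$ is continuous, and so it is bounded away from zero.

For weights $w_1,\dots,w_k\in\mathcal G$ depending on $x_1,\dots,x_k$, define

$$\Phi_jf=f-\sum_{i=j}^kf(x_i)w_i,\qquad j=1,\dots,k+1 .$$

These are Hilbert–Schmidt operators from $\mathcal H$ to $\mathcal G$, because $m/2-r>1/2$. Write $\Phi\{\mathcal C\}=\operatorname{tr}(\Phi\,\mathcal C\Phi^*)$. For $k=n$,

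$$X_1-\sum_iY_iw_i=\Phi_1X_0+\sum_{j=1}^{n+1}\Phi_jD_j=\Phi_1X_1+\sum_{j=1}^{n+1}(\Phi_j-\Phi_1)D_j. \tag{24}$$

Call $\sum_{j=1}^{k+1}\Phi_j\{\Sigma\}$ the *cost* of the weights. It is their mean squared error, given the strikes, for a random walk started at zero with increments of covariance $\Sigma$. Linear regression minimizes it. Let $v_k$ be the expectation of the minimal cost. Since $W$ is Gaussian,

$$\mathsf E|X^*-X_1|^2=v_n/(n+1). \tag{25}$$

**Lemma B.4** (Forgetting the Start). *The sequence $v_k$ increases to a limit $V\in(0,\infty)$. Along a subsequence of $k$, the optimal weights satisfy*

$$\Phi_1\{k\Sigma+(\mathbf I+k\Gamma)^{-1}\}\xrightarrow{\ \mathsf P\ }0 .$$

*Proof.* The estimator $F_k$ has $\Phi_j=Q_k\cdots Q_j$. Hence $v_k\le\sum_h\alpha_h(\Sigma)<\infty$. Also $v_0>0$.

The last $h+1$ terms of a cost form the cost of some weights for the last $h$ strikes. The optimal weights therefore satisfy

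$$\mathsf E\sum_{j\le k-h}\Phi_j\{\Sigma\}\le v_k-v_h,\qquad0\le h<k. \tag{26}$$

So $v_k$ is nondecreasing. As it is bounded, $k(v_k-v_{k-1})\to0$ along a subsequence. Along it, $\mathsf E\Phi_1\{k\Sigma\}\to0$.

Next, $|w_i|^2\Sigma(x_i,x_i)=(\Phi_{i+1}-\Phi_i)\{\Sigma\}\le2\Phi_i\{\Sigma\}+2\Phi_{i+1}\{\Sigma\}$. With (26), this gives

$$\mathsf E\sum_{i\le k}|w_i|^2\le CV,\qquad\mathsf E\sum_{i<k-h}|w_i|^2\le C(V-v_h). \tag{27}$$

Put $\Xi=(\mathbf I+k\Gamma)^{-1}$. Since $\Gamma$ is injective, $\Xi\to0$ strongly. Split $\Phi_1$ into the embedding $\mathcal H\to\mathcal G$, the weights with $i\ge k-h$, and the weights with $i<k-h$. The embedding is Hilbert–Schmidt, so its contribution to $\Phi_1\{\Xi\}$ tends to zero. A set $\mathcal S$ of weights contributes at most $g_{\mathcal S}\sum_{i\in\mathcal S}|w_i|^2$, where

$$g_{\mathcal S}=\big\|(\langle\Xi\psi_{x_i},\psi_{x_j}\rangle)_{i,j\in\mathcal S}\big\|=\sup_{f\ne0}\frac{\sum_{i\in\mathcal S}f(x_i)^2}{\|f\|^2+k\|f\|_\rho^2}.$$

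For the last $h+1$ indices, $\mathsf Eg_{\mathcal S}\le(h+1)\operatorname{tr}(\Xi\Gamma)\to0$.

For the earlier indices, we show that $g_{\mathcal S}\le C$ with probability tending to one. Take $1/2<s<\min(1,m/2)$ and divide $[0,1]$ into $\ell=\lceil k^{1/(2s)}\rceil$ equal cells. Rescale the Sobolev embedding to each cell and sum the squared Slobodeckij seminorms. This gives

$$\sum_{\text{cells}}\ \sup_{\text{cell}}f^2\le C\big(\ell\|f\|_0^2+\ell^{1-2s}\|f\|_s^2\big).$$

Since $k/\ell$ grows as a positive power of $k$, Chernoff's bound shows that every cell holds at most $Ck/\ell$ strikes, with probability tending to one. On this event, $\sum_{i\le k}f(x_i)^2\le C(k\|f\|_\rho^2+\|f\|^2)$, as required.

By (27), letting first $k\to\infty$ and then $h\to\infty$ proves that $\Phi_1\{\Xi\}\to0$ in probability. □

*Proof of Theorem 3.1.* The first claim follows from (25) and Lemma B.4. The second takes four steps.

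*i) Averaging the forward curve.* Run (3) on a Gaussian random walk started at zero, whose increments $D_l$ have covariance $\Sigma$. By (16), (23) and Lemma B.1,

$$\mathsf E\langle\varepsilon_l,g\rangle^2\le C\sum_he_h(g)\le C\|g\|^2 .$$

Moreover, $\varepsilon_l-\varepsilon_{l-1}=-\Gamma\varepsilon_{l-1}+\xi_l$, where now $\xi_l=RD_l-Z_l(\varepsilon_{l-1}+D_l)$. The $\xi_l$ are martingale differences. Their covariances are at most $C\Gamma$, by (23), the previous display and $\mathsf EZ_l^2\preceq\Gamma$.

Let $\bar\varepsilon$ be the average of $k$ consecutive $\varepsilon_l$. Summing the recursion expresses $k\Gamma\bar\varepsilon$ as a sum of $k$ terms $\xi_l$ and two terms $\pm\varepsilon_l$. So $(\mathbf I+k\Gamma)\bar\varepsilon$ has covariance at most $C(\mathbf I+k\Gamma)$, that is,

$$\mathsf E\,\bar\varepsilon^{\otimes2}\preceq C(\mathbf I+k\Gamma)^{-1}. \tag{28}$$

*ii) A stable and nearly optimal estimator.* Fix $\vartheta>0$. We construct weights for $n$ trades whose operators $\Phi_j^c$ satisfy, for large $n$ and every covariance $\mathcal C$ of finite trace on $\mathcal V$,

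$$\mathsf E\sum_j\Phi_j^c\{\Sigma\}\le V+C\vartheta,\qquad\mathsf E\sum_j\Phi_j^c\{\mathcal C\}\le C_\vartheta\operatorname{tr}_{\mathcal V}\mathcal C,\qquad\mathsf E\Phi_1^c\{\mathcal C\}\le\frac{C_\vartheta\operatorname{tr}_{\mathcal V}\mathcal C}{n^{1+\eta}}. \tag{29}$$

The cost of $F_n$ is stochastically dominated by the integrable variable $\sum_{h\ge0}(Q_1\cdots Q_h)\{\Sigma\}$. These costs are therefore uniformly integrable. By Lemma B.4, we can fix $k$ and an event $\mathcal E$, determined by the last $k$ strikes, with the following properties:

- On $\mathcal E$, the optimal weights $w_1,\dots,w_k$ for these strikes are bounded by a constant.
- On $\mathcal E$, they satisfy $\Phi_1\{k\Sigma+(\mathbf I+k\Gamma)^{-1}\}\le\vartheta$.
- The expected cost of $F_n$ on the complement of $\mathcal E$ is at most $\vartheta$.

Let $\bar F$ be the average of $F_{n-2k+1},\dots,F_{n-k}$. On $\mathcal E$, use the estimator

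$$\bar F+\sum_{i=1}^k\{Y_{n-k+i}-\bar F(x_{n-k+i})\}w_i .$$

Otherwise use $F_n$. On $\mathcal E$, the error is

$$\Phi_1(X_{t_{n-k}}-\bar F)+\sum_{j=1}^{k+1}\Phi_jD_{n-k+j}.$$

The curve $X_{t_{n-k}}-\bar F$ is independent of the last $k$ strikes and of the later increments. It equals $\bar\varepsilon$ plus an average of increments over at most $k$ steps. For the random walk of step i), (28) bounds its covariance by $C\{k\Sigma+(\mathbf I+k\Gamma)^{-1}\}$. This proves the first inequality in (29).

For any $f$ independent of the last $k$ strikes, boundedness of the weights gives $\mathsf E1_{\mathcal E}|\Phi_jf|^2\le C_\vartheta\mathsf E|f|^2$. So for any path independent of the strikes, the mean squared error is at most

$$C_\vartheta\sum_{l=n-2k}^n\big(\mathsf E|\varepsilon_l|^2+\mathsf E|D_{l+1}|^2\big).$$

For a random walk from zero with covariance $\mathcal C$, we have $\mathsf E|\varepsilon_l|^2\le\sum_h\alpha_h(\mathcal C)$. For a constant path with covariance $\mathcal C$, we have $\mathsf E|\varepsilon_l|^2=\alpha_l(\mathcal C)$. Lemma B.1 now gives the other two inequalities in (29).

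*iii) The estimated kernel.* Let $\Sigma'$ be (6) computed from the coefficients of the true $\Sigma$, with the same $\upsilon$. Two numbers $z$ and $\hat z$ are rounded differently with probability at most $|z-\hat z|/\Delta$. Since $[X]_1=\Sigma$, Theorem 2.1 gives

$$\mathsf P(\widetilde\Sigma\ne\Sigma')\le J\Delta^{-1}\,\mathsf E\|\widehat\Sigma_n-\Sigma\|_{L_2}\le CJn^{-1/4}\to0 .$$

It therefore suffices to study the estimator $X'$ obtained from (7) with $\Sigma'$. We condition on $\upsilon$, which makes $\Sigma'$ deterministic. All bounds below are uniform in $\upsilon$.

Let $\Pi$ project onto $\varphi_1,\dots,\varphi_J$. The matrix of rounding errors has norm at most $J\Delta$. For large $n$, it follows that

$$\Sigma\preceq(1+\chi)\Pi\Sigma\Pi+(1+\chi^{-1})\Pi^\perp\Sigma\Pi^\perp\preceq\Sigma'$$

and

$$\operatorname{tr}_{\mathcal V}(\Sigma'-\Sigma)\le C\big(\chi+\Delta J^{2\nu+2}+\chi^{-2}J^{1-2(m-\nu)}\big)\to0. \tag{30}$$

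Here we used $2\nu+2<3m$ and $m-\nu>1/2$. The corresponding $\Omega$ is positive definite. It is the Schur product of a positive definite matrix and a nonnegative definite matrix with positive diagonal.

*iv) Comparison.* Consider a working model in which $X_1$ has covariance $K/\chi$ and is independent of the increments, which have covariance $\Sigma'/(n+1)$. The observations then have covariance matrix $\Psi/\chi+\Omega$, so $X'$ is the best linear predictor of $X_1$ in this model. By (24), its weights minimize

$$\mathcal J=\chi^{-1}\Phi_1\{K\}+\frac1{n+1}\sum_j(\Phi_j-\Phi_1)\{\Sigma'\}$$

for each configuration of strikes.

In the true model, $\mathsf EX_1^{\otimes2}\preceq CK$ and $\Sigma\preceq\Sigma'$. Apply Minkowski's inequality to the two terms on the right of (24), and then the Cauchy–Schwarz inequality. This gives

$$\mathsf E|X'-X_1|^2\le(1+C\chi)\,\mathsf E\min\mathcal J .$$

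Evaluate $\mathcal J$ at the weights of step ii). By (29), both $\chi^{-1}\mathsf E\Phi_1^c\{K\}$ and $\mathsf E\Phi_1^c\{\Sigma'\}$ are $o(1/n)$. By (29) and (30), $\mathsf E\sum_j\Phi_j^c\{\Sigma'\}\le V+C\vartheta+o(1)$. Since $\vartheta$ is arbitrary,

$$\limsup_n\ n\,\mathsf E|X'-X_1|^2\le V .$$

Finally, $X^*$ is a conditional expectation given variables that determine $X'$. Hence

$$\mathsf E|X'-X^*|^2=\mathsf E|X'-X_1|^2-\mathsf E|X^*-X_1|^2=o(1/n).$$

As $\mathsf P(\widehat X\ne X')\to0$, the theorem follows. □

*Proof of Corollary 4.1.* Under $H_0$, each $[X]_{\mathcal I_j}$ is a multiple of $\Sigma_0$. By Theorem 2.2, the $\sqrt n\,\Theta_j$ converge jointly to conditionally independent centered Gaussian elements $\Theta_j^\infty$. Since (5) is homogeneous in $c$, their covariances are positive multiples of one operator.

This operator is nonzero. Take orthonormal eigenvectors $y_1,y_2$ of $\Sigma_0$ in $\mathcal G$ with positive eigenvalues. Then $\theta=y_1\odot y_2$ is orthogonal to $\Sigma_0$, and the first term of (5) is positive.

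For $\zeta'\ne\pm\zeta$, the difference $|\sum_j\zeta_j\Theta_j^\infty|^2-|\sum_j\zeta_j'\Theta_j^\infty|^2$ is four times an inner product. Its factors are the signed sums over the indices where $\zeta$ and $\zeta'$ agree and where they disagree. They are conditionally independent Gaussian elements with proportional nonzero covariances, so the inner product is almost surely nonzero.

The limit statistic thus takes $2^{q-1}$ distinct values. By invariance under sign changes, the rank of the unchanged statistic is uniform. The continuous mapping theorem gives i).

In case ii), let $\Sigma^\perp$ be the component of $\Sigma_{(n)}$ orthogonal to $\Sigma_0$. Theorem 2.1 gives $\Theta_j=\Sigma^\perp/q+o_{\mathsf P}(|\Sigma^\perp|)$. The ratio of $|\sum_j\zeta_j\Theta_j|$ to $|\sum_j\Theta_j|$ therefore tends to $|\sum_j\zeta_j|/q$ in probability. This limit is less than one unless all signs agree. □

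## References

Aguech, R., E. Moulines, and P. Priouret (2000). On a perturbation approach for the analysis of stochastic tracking algorithms. *SIAM Journal on Control and Optimization 39*, 872–899.

Benth, F. E., D. Schroers, and A. E. D. Veraart (2024). A feasible central limit theorem for realised covariation of SPDEs in the context of functional data. *Annals of Applied Probability 34*. arXiv:2205.03927.

Bibinger, M., N. Hautsch, P. Malec, and M. Reiß (2014). Estimating the quadratic covariation matrix from noisy observations: Local method of moments and efficiency. *Annals of Statistics 42*, 1312–1346.

Breeden, D. and R. Litzenberger (1978). Prices of state-contingent claims implicit in option prices. *Journal of Business 51*, 621–651.

Cai, T. T. and M. Yuan (2010). Nonparametric covariance function estimation for functional and longitudinal data. Technical report.

Canay, I. A., J. P. Romano, and A. M. Shaikh (2017). Randomization tests under an approximate symmetry assumption. *Econometrica 85*, 1013–1030.

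Dalderop, J. (2015). Nonparametric state-price density estimation using high frequency data. Working paper, University of Cambridge.

Dereziński, M. and X. Dong (2026). How AI settled the complexity of the oldest SGD algorithm. arXiv:2606.29593.

Edmunds, D. E. and H. Triebel (1996). *Function Spaces, Entropy Numbers, Differential Operators.* Cambridge: Cambridge University Press.

Härdle, W. and Z. Hlávka (2009). Dynamics of state price densities. *Journal of Econometrics 150*, 1–15.

Hayashi, T. and N. Yoshida (2005). On covariance estimation of non-synchronously observed diffusion processes. *Bernoulli 11*, 359–379.

Hlávka, Z. and M. Pešta (2006). Constrained general regression in pseudo-Sobolev spaces with application to option pricing. SFB 649 Discussion Paper 2006-069.

Impagliazzo, R., R. Lei, T. Pitassi, and J. Sorrell (2022). Reproducibility in learning. In *Proceedings of the 54th ACM Symposium on Theory of Computing*.

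Jacod, J. and A. N. Shiryaev (2003). *Limit Theorems for Stochastic Processes* (2nd ed.). Berlin: Springer.

Kaczmarz, S. (1937). Angenäherte Auflösung von Systemen linearer Gleichungen. *Bulletin International de l'Académie Polonaise des Sciences et des Lettres A 35*, 355–357.

Lions, J.-L. and E. Magenes (1972). *Non-Homogeneous Boundary Value Problems and Applications I.* Berlin: Springer.

Mehra, R. K. (1970). On the identification of variances and adaptive Kalman filtering. *IEEE Transactions on Automatic Control 15*, 175–184.

Robinson, P. M. (1987). Asymptotically efficient estimation in the presence of heteroskedasticity of unknown form. *Econometrica 55*, 875–891.

Schroers, D. (2024). Robust functional data analysis for stochastic evolution equations in infinite dimensions. arXiv:2401.16286.

Yan, S. and F. Yao (2026). Functional principal component analysis: Minimax optimality from sparse to dense designs and beyond. arXiv:2611.24228.

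Yatchew, A. and L. Bos (1997). Nonparametric least squares estimation and testing of economic models. *Journal of Quantitative Economics 13*, 81–131.

Yatchew, A. and W. Härdle (2006). Nonparametric state price density estimation using constrained least squares and the bootstrap. *Journal of Econometrics 133*, 579–599.

Zhou, B. (1996). High-frequency data and volatility in foreign-exchange rates. *Journal of Business & Economic Statistics 14*, 45–52.
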